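# On boundary likelihood asymptotics for the Gaussian mixed-effects IOU model under Wiener system noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The integrated Ornstein–Uhlenbeck (IOU) mixed-effects model contains the Wiener model as the boundary case $\alpha=\infty$, in which there is no derivative tracking. We ask how often maximum likelihood returns this boundary model when it is true. For $N$ individuals with continuously distributed visit times, the probability does not tend to the usual $1/2$. Up to powers of $\log N$, it is $N^{-3/16}$ if visits are kept a positive distance apart and $N^{-1/8}$ otherwise, where $3/16$ is the persistence exponent known from random polynomials. We also find the joint limit law of the estimator and the likelihood-ratio statistic, and show that the number of local maxima of the likelihood diverges.

## 1. Introduction

### 1.1. Setup and objective

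Imamura, Masuda and Tajima [11] proved local asymptotic normality at interior parameter values for the model of Taylor, Cumberland and Sy [18]:
$$
Y_i(t)=X_i(t)^\top\beta+Z(t)^\top b_i+W_i(t)+\epsilon_i(t),\qquad i=1,\dots,N .
$$
Individual $i$ is observed at times $0<t_{i1}<\dots<t_{in_i}\le T$, and we put $t_{i0}=0$. We make the following assumptions throughout.

- $Z(t)=(1,t,\dots,t^q)^\top$ for some $q\ge0$. The random effects are $b_i\sim N(0,G)$ with $G$ unstructured, and the measurement errors are i.i.d. $N(0,\sigma^2)$.

- $W_i$ is the integral of a stationary Ornstein–Uhlenbeck process with rate $\alpha$ and diffusion coefficient $\tau$. With $h=1/\alpha$ and $\omega=\tau^2/\alpha^2$,
$$
\operatorname{cov}[W_i(s),W_i(t)]=\omega\,(s\wedge t)+\frac{\omega h}{2}\Big(e^{-s/h}+e^{-t/h}-1-e^{-|s-t|/h}\Big). \tag{1.1}
$$
At $h=0$ the second term is zero, and $W_i$ is a scaled Wiener process.

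- The designs $D_i=(n_i,(t_{ij})_j,X_i)$ are i.i.d., where $X_i$ has rows $X_i(t_{ij})^\top$. We have $2\le n_i\le\bar n$, the matrices $X_i$ are bounded, and $E[X_i^\top X_i]$ is positive definite. All the $D_i,b_i,W_i,\epsilon_i$ are independent.

- Given $n_i=n$, the gaps $g_{ij}=t_{ij}-t_{i,j-1}$ take values in
$$
\mathcal S_n=\{g\in[\Delta,\Delta']^n:\ g_1+\dots+g_n\le T\}
$$
and have a positive Lipschitz joint density there. Here $0\le\Delta<\Delta'$ and $\bar n\Delta<T$.

Independent uniform visit times are an example with $\Delta=0$. Visits spaced uniformly between five and seven months apart are an example with $\Delta>0$.

The parameter is $(\eta,h)\in\Theta_\eta\times[0,\bar h]$, where $\eta=(\beta,G,\omega,\sigma^2)$ and $\Theta_\eta$ is a compact set on which $G\succeq0$, $\omega>0$ and $\sigma^2>0$. The true value is $(\eta_0,0)$, with $\eta_0$ interior to $\Theta_\eta$.

Our objective is to determine how often the global maximum-likelihood estimator (MLE) recognizes the Wiener model, that is, gives $\hat\alpha_N=\infty$, and to describe what it gives otherwise. The answer is Theorem 2.1.

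### 1.2. Related literature in brief

The IOU model and its Wiener special case are fitted side by side in practice [10, 18]. The theory in [11] concerns a suitably chosen local maximizer when $\alpha<\infty$.

For a regular scalar parameter on the boundary, the MLE equals the boundary value with probability tending to $1/2$. The likelihood-ratio statistic then has the mixture limit $\frac12\chi^2_0+\frac12\chi^2_1$ [1, 17]. Crainiceanu and Ruppert [2] showed that the mass at zero can take other values in mixed models. Liu and Shao [13] and Ekvall et al. [6] give general weak limits under loss of identifiability and singular information. A weak limit does not answer our question: for $\Delta>0$ it has an atom of mass $1/2$ at zero, although the statistic itself is rarely zero.

The closest work in method is that of Dembo, Poonen, Shao and Zeitouni [4]. They showed that a random polynomial of even degree $n$ has no real zero with probability $n^{-b+o(1)}$; see [3, 8] for extensions. We borrow three ideas from [4]: strong approximation, the representation of the limit process as a Laplace transform of white noise, and a Cameron–Martin argument for small changes of level.

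The value $b/4=3/16$ was found by Poplavskyi and Schehr [15]; see also [5]. We use the rigorous form due to FitzGerald, Tribe and Zaboronski [7], which builds on [14]. We know of no earlier publication connecting this exponent with the boundary behavior of an MLE.

## 2. Boundary asymptotics

Let $Y_i=(Y_i(t_{ij}))_j$, let $Z_i$ have rows $Z(t_{ij})^\top$, and write
$$
\Sigma_i(\eta)=Z_iGZ_i^\top+\omega\,(t_{ij}\wedge t_{ik})_{j,k}+\sigma^2I_{n_i}.
$$
We denote coordinate vectors by $e_j$ and the vector of ones by $\mathbf 1$.

Part of the second term in (1.1) can be absorbed into the random intercept and the measurement error. Put
$$
\psi=\Big(\beta,\ G-\frac{\omega h}2e_1e_1^\top,\ \omega,\ \sigma^2-\frac{\omega h}2\Big),\qquad a=a(h)=\frac h2e^{-\Delta/h}. \tag{2.1}
$$
The covariance matrix of $Y_i$ given $D_i$ is then $Q_i=\Sigma_i(\psi)+\omega aR_i(h)$, where
$$
R_i(h)_{jk}=e^{-(t_{ij}-\Delta)/h}+e^{-(t_{ik}-\Delta)/h}-1_{\{j\ne k\}}e^{-(|t_{ij}-t_{ik}|-\Delta)/h}.
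$$

Let $\Delta+d_i$ and $\Delta+\tilde d_i$ be the smallest and second smallest gaps of individual $i$. If the smallest gap is $g_{ij}$, set
$$
F_i=\begin{cases}e_1\mathbf 1^\top+\mathbf 1e_1^\top,&j=1,\\ -(e_{j-1}e_j^\top+e_je_{j-1}^\top),&j\ge2.\end{cases}
$$
Every nonempty sum of gaps, other than the smallest gap alone, is at least $\Delta+\tilde d_i$. Hence
$$
R_i=e^{-d_i/h}F_i+\tilde R_i,\qquad |\tilde R_i|\le Ce^{-\tilde d_i/h},\qquad |h\,\partial_h\tilde R_i|\le Ce^{-\tilde d_i/(2h)}. \tag{2.2}
$$

The variables $v_i=\frac12\operatorname{trace}\{(\Sigma_i(\eta_0)^{-1}F_i)^2\}$ are bounded above and away from zero. The measure $E[v_i;\,d_i\in dx]$ has a bounded density satisfying
$$
\bar v(x)=\kappa+O(x)\quad(x\ge0),\qquad \kappa>0. \tag{2.3}
$$
Indeed, $\bar v(x)$ is a weighted sum, over $n$ and $j$, of integrals of positive Lipschitz functions over the slices $\{g\in\mathcal S_n: g_j=\min_kg_k=\Delta+x\}$. As a subset of $\mathbb R^{n-1}$, each slice has positive volume at $x=0$ and differs from that initial slice by a set of volume $O(x)$.

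Define
$$
m=m(h)=\sqrt{\kappa Nh/2},\qquad \lambda=\lambda(h)=\omega_0\,a(h)\,m(h).
$$
Let $h_N=1/\alpha_N$ solve $\lambda(h_N)=1$. Then
$$
\alpha_N=\tfrac12(\omega_0^2\kappa N)^{1/3}\quad\text{if }\Delta=0,\qquad \alpha_N\sim\frac{\log N}{2\Delta}\quad\text{if }\Delta>0.
$$

The log-likelihood is $\ell_N=\sum_i\log\phi_{n_i}(Y_i;X_i\beta,Q_i)$, where $\phi_n$ is the Gaussian density. The profile log-likelihood ratio and the likelihood-ratio statistic are
$$
\mathcal L_N(h)=\max_\eta\ell_N(\eta,h)-\max_\eta\ell_N(\eta,0),\qquad \Lambda_N=2\max_h\mathcal L_N(h).
$$
Let $\hat h_N=1/\hat\alpha_N$ be any measurable global maximizer of $\mathcal L_N$.

Finally, let $\Upsilon$ be the smooth centered stationary Gaussian process with covariance $\operatorname{sech}((s-t)/2)$, and let
$$
\zeta=\inf\{s\ge0:\Upsilon(s)>0\}.
$$
By [7, Section 3.1], a power series $f$ with i.i.d. standard normal coefficients has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability asymptotic to a positive multiple of $\epsilon^{3/8}$ as $\epsilon\downarrow0$. The process $\operatorname{sech}(s/2)f(\tanh(s/2))$ has the law of $\Upsilon$. Hence, for some $c_*>0$,
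$$
P\Big[\sup_{[0,s]}\Upsilon\le0\Big]\sim c_*e^{-3s/16},\qquad s\to\infty. \tag{2.4}
$$

**Theorem 2.1.** *Under the assumptions of Section 1.1, the following hold.*

1. *There is a constant $C$ such that, for all large $N$ and all $\alpha\in[\alpha_N,\infty]$,*
$$
(\log N)^{-C}\Big(\frac{\alpha_N}{\alpha\wedge N}\Big)^{3/16}\le P[\hat\alpha_N\ge\alpha]\le(\log N)^{C}\Big(\frac{\alpha_N}{\alpha\wedge N}\Big)^{3/16}.
$$
*In particular,*
$$
P[\hat\alpha_N=\infty]=(\log N)^{O(1)}\times\begin{cases}N^{-3/16},&\Delta>0,\\ N^{-1/8},&\Delta=0.\end{cases}
$$

2. *If $\Delta>0$, then*
$$
\big(\Lambda_N,\ \log(\hat\alpha_N/\alpha_N)\big)\xrightarrow{d}\big((\Upsilon(0)\vee0)^2,\ \zeta\big).
$$

3. *If $\Delta=0$, then, with $\Gamma(s)=2e^{-3s/2}\Upsilon(s)-e^{-3s}$,*
$$
\big(\Lambda_N,\ \log(\hat\alpha_N/\alpha_N)\big)\xrightarrow{d}\Big(\max_{\mathbb R}\Gamma,\ \operatorname*{argmax}_{\mathbb R}\Gamma\Big).
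$$
*Almost surely, the maximum is positive and is attained at a single point.*

4. *For every $c<1/(4\pi)$, with probability tending to one, $\mathcal L_N$ has at least $c\log(N/\alpha_N)$ positive local maxima separated by negative values. Each gives a root of the likelihood equation whose likelihood exceeds that of every Wiener fit.*

We comment on the statement first.

**Remark 2.2 (Origin of the exponents).** For $h\ll h_N$, the alternative cannot be distinguished from the Wiener model, but the sign of $\mathcal L_N(h)$ still matters to a maximizer. This sign is governed by the roughly $Nh$ individuals whose smallest gap is within $h$ of $\Delta$. It therefore keeps changing as $h$ decreases, until $h\approx1/N$. The event $\hat h_N=0$ requires a negative sign throughout a $\log h$-interval of length $\log(Nh_N)$, and (2.4) gives the probability of that.

**Remark 2.3 (Testing for derivative tracking).** Neither limit law depends on the parameters or on the density of the gaps. For $\Delta>0$, the usual critical values of $\frac12\chi_0^2+\frac12\chi_1^2$ are asymptotically valid. However, the limiting atom comes almost entirely from small positive values of $\Lambda_N$.

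For $\Delta=0$, these critical values reject too often at every level below $1/2$. To see this, fix $x>0$ and choose $s$ with $e^{-3s}=x$. Then $P[\Gamma(s)>x]=P[\Upsilon(0)>\sqrt x]$, which is the nominal tail probability. In addition, the event $\Gamma(s)<x<\Gamma(s+1)$ has positive probability.

**Remark 2.4 (Variance components).** Steps 2 and 3 below show that the MLE of $\psi$ is $\eta_0+O_p(N^{-1/2}\log N)$. By (2.1),
$$
\hat\sigma_N^2=\sigma_0^2+\omega_0\hat h_N/2+O_p(N^{-1/2}\log N).
$$
So $\sigma^2$ is overestimated with probability tending to one, and for $\Delta>0$ we have $(\hat\sigma^2_N-\sigma_0^2)\log N\xrightarrow{d}\omega_0\Delta e^{-\zeta}$. The same holds for the variance of the random intercept.

### Proof of Theorem 2.1

Write $L=\log N$, and let $y$ be either $L$ or $\sqrt L$. Constants, including those in $\lesssim$ and $O(\cdot)$, are non-random and independent of $N$ and $h$.

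Bounds on random quantities hold simultaneously for all the indicated $h$, outside an event of probability $O(e^{-y})$. We take $y=L$ for parts 1 and 4. The exceptional probability is then $O(1/N)$, which is negligible against the bounds in part 1.

**Step 1. Concentration.** Put $J_i=1+|Y_i-X_i\beta_0|^2$ and
$$
f_i(\psi,H)=\log\phi_{n_i}(Y_i;X_i\beta,\Sigma_i(\psi)+H).
$$
Near $(\eta_0,0)$, the derivatives of $f_i$ up to order three are $O(J_i)$. Let
$$
\xi_i=\partial_Hf_i(\eta_0,0)[F_i],\qquad \chi_i=-\partial_H^2f_i(\eta_0,0)[F_i,F_i].
$$
Given $D_i$, the score $\xi_i$ is a centered Gaussian quadratic form with variance $v_i$, and $\chi_i$ has mean $v_i$. Define
$$
S(h)=\sum_i\xi_ie^{-d_i/h},\qquad \tilde S(h)=\sum_i\partial_Hf_i(\eta_0,0)[\tilde R_i],
$$
$$
A(h)=\sum_iJ_ie^{-d_i/h},\qquad \tilde A(h)=\sum_iJ_ie^{-\tilde d_i/h}.
$$

Suppose that $\varphi_i$ are i.i.d. and $|\varphi_i|\lesssim J_i\rho_i$, where $\rho_i\in[0,1]$ is a function of $D_i$. Then $E|\varphi_i|^j\le j!\,C^jE\rho_i^2$ for integers $j\ge2$. Bernstein's inequality gives
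$$
\Big\|\sum_i(\varphi_i-E\varphi_i)\Big\|_{k}\lesssim\sqrt{kN\,E\rho_1^2}+k,\qquad k\ge2. \tag{2.5}
$$
Since the gap densities are bounded, $P[d_i\le x]\lesssim x$ and $P[\tilde d_i\le x]\lesssim x^2$. Thus $Ee^{-d_i/h}\lesssim h$ and $Ee^{-\tilde d_i/h}\lesssim h^2$.

To obtain uniformity in $h\in[1/N,1]$, cover the range of $u=\log h$ by $O(L)$ unit intervals. On each such interval $I$, use $\sup_I|f|\le\int_I(|f|+|f'|)$, and apply (2.5) with $k=2y$ to the summands and their $u$-derivatives. Markov's inequality, (2.2) and (2.3) yield
$$
\begin{gathered}
A\lesssim Nh+y,\qquad \tilde A\lesssim Nh^2+y,\qquad |\tilde S|\lesssim h\sqrt{yN}+y,\\
\Big|\sum_i\chi_ie^{-2d_i/h}-m^2\Big|\lesssim hm^2+m\sqrt y+y .
\end{gathered} \tag{2.6}
$$
By monotonicity, $A(h)\lesssim y$ for $h\le1/N$.

**Step 2. The profile likelihood.** We first check identifiability. Equality of the conditional means gives $\beta=\beta_0$. Equality of the $(1,2)$ covariance entries gives
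$$
Z(s)^\top(G-G_0)Z(t)+(\omega-\omega_0)s+\frac{\omega h}2\big\{e^{-s/h}-1+(1-e^{s/h})e^{-t/h}\big\}=0
$$
on an open set of $(s,t)$, and hence on $\mathbb R^2$ by analyticity. If $h>0$, the last term is not a polynomial in $t$, so $h=0$. Exchanging $s$ and $t$ now gives $\omega=\omega_0$ and then $G=G_0$. The diagonal entries give $\sigma^2=\sigma_0^2$.

The same calculation shows that the linear map $\psi\mapsto(X_i\beta,\Sigma_i(\psi))$ is injective as a map into $L^2(P)$. Thus the Fisher information for $\psi$ at $(\eta_0,0)$ is positive definite.

From now on we regard $\ell_N$ as a function of $(\psi,h)$. We have $|\partial_h(he^{-x/h})|\le1$ for $x\ge0$. Hence the summands of $\ell_N$ and $\partial_\psi^2\ell_N$ are bounded and Lipschitz in the parameter, with constants $O(J_i)$. By a finite net and Bernstein's inequality, their uniform laws of large numbers hold to any fixed accuracy with exponentially small failure probability.

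Consequently there are a ball $\mathcal B$ around $\eta_0$ and a constant $0<h_0<1\wedge\bar h$ such that:

- $\mathcal B\times[0,h_0]$ corresponds to values of $\eta$ interior to $\Theta_\eta$, and $-\partial_\psi^2\ell_N\succeq cNI$ there;
- for $h\le h_0$, the global maximizer $\hat\psi_h$ of $\ell_N(\cdot,h)$ is interior to $\mathcal B$;
- for each fixed $h_1>0$, we have $\mathcal L_N<0$ on $[h_1,\bar h]$.

Moreover,
$$
|\partial_\psi\ell_N(\eta_0,h)|\le|\partial_\psi\ell_N(\eta_0,0)|+CaA\lesssim\sqrt{yN}+aNh .
$$
Strong concavity therefore gives $|\hat\psi_h-\eta_0|\lesssim\sqrt{y/N}+ah$ for $0\le h\le h_0$.

For $\psi\in\mathcal B$, Taylor's formula and (2.2) give
$$
\frac{\ell_N(\psi,h)-\ell_N(\psi,0)}{\omega_0a}
=S+\tilde S-\frac{\omega_0a}2\sum_i\chi_ie^{-2d_i/h}+O\big((|\psi-\eta_0|+a^2)A+a\tilde A\big).
$$
The value $\mathcal L_N(h)$ lies between the values of the numerator at $\psi=\hat\psi_0$ and at $\psi=\hat\psi_h$. Divide by $m$, and use (2.6) and $a\le h$. We obtain
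$$
\frac{\mathcal L_N(h)}{\lambda}=\frac{S(h)}m-\frac\lambda2+O\Big(\lambda h+\sqrt{yh}+\frac L{\sqrt{Nh}}\Big),\qquad \frac1N\le h\le h_0. \tag{2.7}
$$
Bounding the terms other than $S$ by their absolute values gives instead
$$
\Big|\frac{\mathcal L_N(h)}{\omega_0a}-S(h)\Big|\lesssim\big(\sqrt{L/N}+h\big)A(h)+\tilde A(h),\qquad 0<h\le h_0. \tag{2.8}
$$
Since $|S|+\tilde A\lesssim A$, this implies $|\mathcal L_N(h)|\lesssim L\lambda(1/N)$ for $h\le1/N$.

**Step 3. Gaussian coupling.** For $x_0\in\{0,L^7/N\}$, let
$$
S_{x_0}(h)=\sum_{d_i>x_0}\xi_ie^{-(d_i-x_0)/h},
$$
so that $S_0=S$. We claim that, on an enlarged space, there is a copy of $\Upsilon$ such that
$$
\frac{S_{x_0}(h)}m=\Upsilon(\log h)+O\big(L(Nh)^{-1/4}+h\sqrt L\big),\qquad \frac1N\le h\le1. \tag{2.9}
$$
This copy can be chosen jointly independent of the designs and of the $\xi_i$ with $d_i\le x_0$.

We use Sakhanenko's theorem [16]; see also [9]. Let $\xi_1,\dots,\xi_n$ be independent and centered, with $\mu E[|\xi_j|^3e^{\mu|\xi_j|}]\le E\xi_j^2$ for some $\mu>0$. Then they can be coupled with independent centered Gaussian variables $\xi_j'$ of the same variances so that, for an absolute constant $c>0$,
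$$
E\exp\Big(c\mu\max_k\Big|\sum_{j\le k}(\xi_j-\xi_j')\Big|\Big)\le1+\mu\Big(\sum_jE\xi_j^2\Big)^{1/2}.
$$
Conditionally on the designs, our scores satisfy the hypothesis with a fixed $\mu$.

Apply the theorem to the scores with $d_i>x_0$, ordered by $d_i$. A measurable selection of optimal couplings makes the construction measurable in the designs. Embed the Gaussian partial sums in a standard Wiener process $B$. Given the designs, $B$ uses only these scores and auxiliary randomness, and its law is Wiener measure. It therefore has the asserted independence.

Put
$$
M(x)=\sum_{x_0<d_i\le x_0+x}\xi_i,\qquad V(x)=\sum_{x_0<d_i\le x_0+x}v_i,\qquad \bar V(x)=N\int_0^x\bar v(x_0+z)\,dz .
$$
Outside an event of probability $O(1/N)$, for all $x\ge0$ and $0\le s,t\le CN$,
$$
|M(x)-B(V(x))|\lesssim L,\qquad |V(x)-\bar V(x)|\lesssim L+\sqrt{LNx},\qquad |B(s)-B(t)|\lesssim\sqrt{L(1+|s-t|)} .
$$
The second bound follows from (2.5) on a grid of mesh $1/N$ and monotonicity. The third follows from the reflection principle and a union bound. Hence
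$$
|M(x)-B(\bar V(x))|\lesssim L\big(1+(Nx)^{1/4}\big).
$$

Write $B(\bar V(x))=\sqrt N\int_0^x\sqrt{\bar v(x_0+z)}\,dw(z)$ for a standard Wiener process $w$. Since $S_{x_0}(h)=\int_0^\infty M(x)h^{-1}e^{-x/h}dx$, we get
$$
\frac{S_{x_0}(h)}m=\sqrt{\frac2h}\int_0^\infty e^{-x/h}\sqrt{\frac{\bar v(x_0+x)}\kappa}\,dw(x)+O\big(L(Nh)^{-1/4}\big).
$$
Define $\Upsilon(\log h)=\sqrt{2/h}\int_0^\infty e^{-x/h}dw(x)$. Its covariance is $2\sqrt{hh'}/(h+h')$, as required.

By (2.3), the difference of the two Gaussian integrals has variance $O((x_0+h)^2)$, and so does its derivative in $\log h$. The unit-interval argument of Step 1 bounds this difference by $O((x_0+h)\sqrt L)$, which proves (2.9).

The same argument gives $|\Upsilon(\log h)|\lesssim\sqrt L$ on $[1/N,1]$. Also, by (2.5),
$$
|S_{x_0}(h)|\le\sum_{d_i>x_0}|\xi_i|e^{-N(d_i-x_0)}\lesssim L,\qquad h\le1/N. \tag{2.10}
$$

Taking $x_0=0$ and using (2.7), we arrive at
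$$
\frac{\mathcal L_N(h)}\lambda=\Upsilon(\log h)-\frac\lambda2+O(\lambda h+\varepsilon(h)),\qquad \frac1N\le h\le h_0, \tag{2.11}
$$
where $\varepsilon(h)=\sqrt{yh}+h\sqrt L+L(Nh)^{-1/4}$.

Fix $h_1\le h_0$ so small that the terms $O(\lambda h)$ in (2.7) and (2.11) are at most $\lambda/4$ for $h\le h_1$. Define $h^*$ by $\lambda(h^*)=L$. From the definition of $\lambda$,
$$
\lambda(th)\ge t^{3/2}\lambda(h)\quad(t\ge1),\qquad h_N\le h^*\le L^{2/3}h_N,\qquad h^*\lesssim1/L. \tag{2.12}
$$
On $[h^*,h_1]$ we have $|\Upsilon(\log h)|+\varepsilon(h)\lesssim\sqrt L$, whereas $\lambda\ge L$. On $[1/N,h_1]$ we have $|\Upsilon(\log h)|+\varepsilon(h)\lesssim L$. Together with Step 2, these facts give
$$
\mathcal L_N<0\ \text{ on }[h^*,\bar h],\qquad \sup_{h\le r}\mathcal L_N(h)\lesssim L\lambda(r)\quad(1/N\le r\le h_1). \tag{2.13}
$$

**Step 4. Persistence estimates.** For fixed $K$, we claim that, uniformly in $0\le s\le L$ and $|\delta|\le K/L$,
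$$
p_\delta(s):=P\Big[\sup_{[0,s]}\Upsilon\le\delta\Big]\asymp e^{-3s/16}. \tag{2.14}
$$
For $\delta=0$ this follows from (2.4).

The function $\gamma(u)=2\sum_{k=0}^{\lceil s\rceil}\operatorname{sech}((u-k)/2)$ is at least $1$ on $[0,s]$. Its squared Cameron–Martin norm is $\|\gamma\|^2=4\sum_{k,l}\operatorname{sech}((k-l)/2)\lesssim L$. For any measurable set $\mathcal A$ of paths, Hölder's inequality gives
$$
P[\Upsilon-\delta\gamma\in\mathcal A]\le P[\Upsilon\in\mathcal A]^{1-1/L}e^{(L-1)\delta^2\|\gamma\|^2/2}\lesssim P[\Upsilon\in\mathcal A]^{1-1/L}.
$$
For $\delta\ge0$, it follows that $p_\delta\lesssim p_0^{1-1/L}$ and $p_0\lesssim p_{-\delta}^{1-1/L}$. Since $p_0^{1/L}\asymp1$, this proves (2.14).

Next put $\varepsilon_0(h)=L^{-1}+\sqrt{Lh}$ and
$$
\mathcal G(r)=\{\Upsilon(\log h)\le-K\varepsilon_0(h)\ \text{ for all }h\in[r,h^*]\}.
$$
We have $\varepsilon_0\le2/L$ for $h\le L^{-3}h^*$. The remaining range of $\log h$ is covered by $\lceil3\log L\rceil$ unit intervals, on which $\varepsilon_0\lesssim1$ by (2.12).

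By the Cameron–Martin theorem, $\Upsilon$ stays below any fixed level on a unit interval with positive probability. Its covariance is positive, so Slepian's inequality bounds the probability of the intersection of these events from below by the product of their probabilities. With (2.12) and (2.14), this gives
$$
P[\mathcal G(r)]\ge L^{-C_K}(r/h_N)^{3/16},\qquad 1/N\le r\le h_N. \tag{2.15}
$$

**Step 5. The upper bound in part 1, and the lower bound for $\alpha\le N/L^8$.** Take $y=L$ and $r=1/(\alpha\wedge N)$.

If $\hat h_N\le r$, then (2.13) gives $\mathcal L_N(h)\lesssim L\lambda(r)$ for every $h$. For $h\in[L^8r,L^{-3}h_N]$, we have
$$
\lambda(r)/\lambda(h)\le L^{-12},\qquad \lambda(h)\le L^{-9/2},\qquad \varepsilon(h)\lesssim1/L .
$$
So (2.11) forces $\Upsilon(\log h)\le C/L$ throughout this interval. By (2.14), that has probability $O((L^{11}r/h_N)^{3/16})$. If the interval is empty, this bound is trivial. The upper bound follows.

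If $r\ge L^8/N$, then $\varepsilon\lesssim\varepsilon_0$ on $[r,h^*]$. For large $K$, (2.11) and (2.13) show that $\mathcal G(r)$ implies $\mathcal L_N<0$ on $[r,\bar h]$, and hence $\hat h_N<r$. The lower bound in this range follows from (2.15).

For the remaining values of $\alpha$, it suffices to prove
$$
P[\hat h_N=0]\ge L^{-C}(Nh_N)^{-3/16}. \tag{2.16}
$$

**Step 6. Reaching the boundary exactly.** The Gaussian approximation does not determine the sign of $\mathcal L_N(h)$ for arbitrarily small $h$. We therefore treat the smallest gaps directly.

Take $x_0=L^7/N$, and put
$$
k_0=\#\{i:d_i\le x_0\},\qquad d_*=\min_id_i,\qquad M_0(x)=\sum_{d_i\le x}\xi_i .
$$
By (2.3), $Ek_0\asymp L^7$. Let $\mathcal E$ be the event that both of the following hold:

- $k_0$ is within a factor $2$ of its mean, and $\min_i\tilde d_i\ge N^{-2/3}$;
- for each $k\le k_0$, the sum of the first $k$ scores, ordered by $d_i$, is at most $-c_0\sqrt k$.

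The first condition concerns only the designs, and its probability tends to one. We show that, given such designs, the second has probability at least $L^{-C}$ for a suitable $c_0>0$.

The scores are centered, with variances bounded below and fourth moments bounded above. So each is at most $-c_1$ with probability at least $c_1$, for some $c_1>0$. By the invariance principle for triangular arrays, there are also $j_0$ and $c_2>0$ with the following property. For $j\ge j_0$, with probability at least $c_2$, a block of $2^j$ such variables has all its partial sums at most $c_12^{j/2}/2$ and its total at most $-c_12^{j/2}$.

Require each of the first $2^{j_0}$ scores to be at most $-c_1$. Require the block event for each later block $(2^j,2^{j+1}]$, padding the last block with independent standard normal variables. By induction, the sum of the first $2^j$ terms is at most $-c_12^{j/2}$. The second condition thus holds with $c_0=c_1/3$. There are $O(\log L)$ blocks, so $P[\mathcal E]\ge L^{-C}$.

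Now use the copy of $\Upsilon$ constructed in Step 3 for this $x_0$. It is independent of $\mathcal E$. By (2.15), the event $\mathcal E\cap\mathcal G(1/N)$ has at least the probability required in (2.16). It remains to show that, on this event, $\mathcal L_N<0$ throughout $(0,h^*]$.

We have $mL(Nh)^{-1/4}\asymp L\sqrt m\le L^3+m/L$. So for large $K$, (2.9) and (2.10) give
$$
S_{x_0}(h)\le CL^3-\tfrac K2\,m\,\varepsilon_0(h)\,1_{\{h\ge1/N\}},\qquad 0<h\le h^*.
$$
Summation by parts gives
$$
S(h)=\int_{d_*}^{x_0}M_0(x)h^{-1}e^{-x/h}dx+e^{-x_0/h}\{M_0(x_0)+S_{x_0}(h)\}.
$$
On $\mathcal E$, we have $M_0\le-c_0$ on $[d_*,x_0]$, and $M_0(x_0)\le-cL^{7/2}\le-CL^3-c_0$ for large $N$. Therefore
$$
S(h)\le-c_0e^{-d_*/h}-\tfrac K2e^{-x_0/h}m\,\varepsilon_0(h)\,1_{\{h\ge1/N\}}. \tag{2.17}
$$

If $N^{-3/4}\le h\le h^*$, then (2.17) gives $S/m\le-K\varepsilon_0/4$. The error in (2.7) is at most $\lambda/4+O(\varepsilon_0)$. Hence $\mathcal L_N(h)<0$ for large $K$.

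If $h\le N^{-3/4}$, we use that $e^{d_*/h}A(h)$ and $e^{d_*/h}\tilde A(h)$ are nondecreasing in $h$. Evaluating them at $h=N^{-3/4}$ gives
$$
A(h)\lesssim N^{1/4}e^{-d_*/h},\qquad \tilde A(h)\lesssim Ne^{-N^{1/12}}e^{-d_*/h}.
$$
The right side of (2.8) is therefore $o(e^{-d_*/h})$, uniformly in $h$. By (2.17), again $\mathcal L_N(h)<0$. Together with (2.13), this proves (2.16) and part 1.

**Step 7. Limit laws.** Take $y=\sqrt L$ and $x_0=0$. Put $h=h_Ne^{-s}$, and regard $\mathcal L_N$ and $\lambda$ as functions of $s$. By (2.13), the maximizer $\hat s=\log(\hat\alpha_N/\alpha_N)$ exceeds $s^*=\log(h_N/h^*)$.

The process $s\mapsto\Upsilon(\log h_N-s)$ has the law of $\Upsilon$, and we call it $\Upsilon$ in this step. Its law does not depend on $N$, and our error bounds are non-random. It therefore suffices to argue for a fixed typical path.

Such a path has at most linear growth and satisfies $\Upsilon(0)\ne0$. It has only simple zeros, by Bulinskaya's lemma. It exceeds $1$ at arbitrarily large times, by ergodicity.

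*The case $\Delta>0$.* Here
$$
\log\lambda(s)=-3s/2-\Delta\alpha_N(e^s-1),\qquad \Delta\alpha_N\sim L/2 .
$$
Thus $s^*\to0$, and $L\lambda(s')/\lambda(s)\to0$ for fixed $s'>s$. By (2.11), uniformly for $s\ge s^*$ in bounded sets,
$$
\mathcal L_N(s)=\lambda\Big\{\Upsilon(s)+o(1)-\frac\lambda2(1+o(1))\Big\}. \tag{2.18}
$$

Fix $\delta>0$. By (2.13), $\sup_{s\ge\delta}\mathcal L_N\to0$. On $[s^*,\delta]$, maximizing (2.18) over $\lambda$ gives
$$
2\mathcal L_N\le\Big(\sup_{[-\delta,\delta]}\Upsilon\vee0\Big)^2+o(1).
$$
If $\Upsilon(0)>0$, the point where $\lambda=\Upsilon(0)$ tends to $0$, and $2\mathcal L_N\to\Upsilon(0)^2$ there. Letting $\delta\downarrow0$, we conclude that $\Lambda_N\to(\Upsilon(0)\vee0)^2$ for either sign of $\Upsilon(0)$. We also conclude that $\hat s\to0=\zeta$ if $\Upsilon(0)>0$.

Suppose now that $\Upsilon(0)<0$, so that $\Upsilon<0$ on $[0,\zeta)$. For $0<\delta<\zeta$, (2.18) gives $\mathcal L_N<0$ on $[s^*,\zeta-\delta]$ for large $N$. Choose $s_1\in(\zeta,\zeta+\delta)$ with $\Upsilon(s_1)>0$. By (2.18) and (2.13),
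$$
\mathcal L_N(s_1)\sim\lambda(s_1)\Upsilon(s_1),\qquad \sup_{s\ge s_1+\delta}\mathcal L_N\lesssim L\lambda(s_1+\delta)=o(\lambda(s_1)).
$$
Hence $|\hat s-\zeta|\le2\delta$ for large $N$. This proves part 2.

*The case $\Delta=0$.* Here $\lambda=e^{-3s/2}$ and $s^*\to-\infty$. For $h\in[1/N,h^*]$, we have $\lambda(\lambda h+\varepsilon)\le L^CN^{-1/6}$. For $h\le1/N$, both $\mathcal L_N$ and $\Gamma$ are uniformly $o(1)$. Thus $2\mathcal L_N-\Gamma\to0$ uniformly on $[s^*,\infty]$.

The path properties give $\Gamma(-\infty)=-\infty$, $\Gamma(\infty)=0$ and $\max\Gamma>0$. By [12, Lemma 2.6], a continuous Gaussian process on $\mathbb R$ whose increments all have nonzero variance almost surely has at most one maximizer. The maximum and its location therefore converge, which proves part 3.

**Step 8. Local maxima.** We return to the notation of (2.11), with $y=L$. On $[L^8/N,L^{-3}h_N]$,
$$
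\mathcal L_N(h)/\lambda(h)=\Upsilon(\log h)+O(1/L).
$$
In the variable $\log h$, this interval has length $(1+o(1))\log(N/\alpha_N)$.

Fix $\delta>0$, and count the grid intervals $[k\delta,(k+1)\delta]$ inside it for which $\Upsilon(k\delta)<-\delta^2$ and $\Upsilon((k+1)\delta)>\delta^2$. By stationarity and the ergodic theorem, their number per unit length converges in probability to
$$
\frac1\delta\Big\{\frac{\arccos\operatorname{sech}(\delta/2)}{2\pi}+O(\delta^2)\Big\}=\frac1{4\pi}+O(\delta).
$$
For large $N$, the function $\mathcal L_N$ is negative at the left end of each counted interval and positive at its right end. Between two consecutive left ends it therefore has a positive local maximum.

By Step 2, the corresponding point $(\hat\psi_h,h)$ is an interior local maximum of $\ell_N$, and hence a root of the likelihood equation. Letting $\delta\downarrow0$ proves part 4. ∎

## 3. Discussion

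With continuously distributed visits, a fitted IOU model has a finite $\hat\alpha_N$ with probability tending to one, even when there is no derivative tracking. If the visits are separated, this estimate is only of order $\log N$. The limit law of $\hat\alpha_N/\alpha_N$ then has an atom of mass $1/2$ at $1$ and a tail asymptotic to $c_*x^{-3/16}$. A moderate value of $\hat\alpha_N$ is therefore not, by itself, evidence of tracking. The likelihood ratio should be used instead, with the calibration in Remark 2.3.

Theorem 2.1 determines the powers of $N$ but not the logarithmic factors, and part 4 is only a lower bound. Since the exponents are small, these effects develop slowly with $N$, and we make no finite-sample claim. The theorem does not cover visits confined to a fixed grid, as in the simulations of [11]. Nor does it cover a visit at time zero, where $W_i(0)=0$ separates the system noise from the random intercept.

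## References

[1] H. Chernoff. On the distribution of the likelihood ratio. *Ann. Math. Statist.*, 25:573–578, 1954.

[2] C. M. Crainiceanu and D. Ruppert. Likelihood ratio tests in linear mixed models with one variance component. *J. R. Stat. Soc. B*, 66:165–185, 2004.

[3] A. Dembo and S. Mukherjee. No zero-crossings for random polynomials and the heat equation. *Ann. Probab.*, 43:85–118, 2015.

[4] A. Dembo, B. Poonen, Q.-M. Shao, and O. Zeitouni. Random polynomials having few or no real zeros. *J. Amer. Math. Soc.*, 15:857–892, 2002.

[5] I. Dornic. Universal Painlevé VI probability distribution in Pfaffian persistence and Gaussian first-passage problems with a sech-kernel. arXiv:1810.06957, 2018.

[6] K. O. Ekvall, O. Hössjer, M. Bottai, and J. M. P. Albin. Asymptotics for likelihood ratio tests of boundary points with singular information and unidentifiable nuisance parameters. arXiv:2605.08471, 2026.

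[7] W. FitzGerald, R. Tribe, and O. Zaboronski. Asymptotic expansions for a class of Fredholm Pfaffians and interacting particle systems. *Ann. Probab.*, 50, 2022. arXiv:2107.14504.

[8] P. Ghosal and S. Mukherjee. Universality of persistence of random polynomials. arXiv:2410.20714, 2024.

[9] A. Yu. Zaitsev. The accuracy of strong Gaussian approximation for sums of independent random vectors. *Russian Math. Surveys*, 68:721–761, 2013.

[10] R. A. Hughes, M. G. Kenward, J. A. C. Sterne, and K. Tilling. Analyzing repeated measurements while accounting for derivative tracking, varying within-subject variance, and autocorrelation: The xtmixediou command. *Stata J.*, 17:573–599, 2017.

[11] T. Imamura, H. Masuda, and H. Tajima. On local likelihood asymptotics for Gaussian mixed-effects model with system noise. arXiv:2303.16639, 2023.

[12] J. Kim and D. Pollard. Cube root asymptotics. *Ann. Statist.*, 18:191–219, 1990.

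[13] X. Liu and Y. Shao. Asymptotics for likelihood ratio tests under loss of identifiability. *Ann. Statist.*, 31:807–832, 2003.

[14] S. Matsumoto and T. Shirai. Correlation functions for zeros of a Gaussian power series and Pfaffians. *Electron. J. Probab.*, 18, 2013.

[15] M. Poplavskyi and G. Schehr. Exact persistence exponent for the 2D-diffusion equation and related Kac polynomials. *Phys. Rev. Lett.*, 121:150601, 2018.

[16] A. I. Sakhanenko. Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. *Trudy Inst. Mat. (Novosibirsk)*, 3:4–49, 1984.

[17] S. G. Self and K.-Y. Liang. Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *J. Amer. Statist. Assoc.*, 82:605–610, 1987.

[18] J. M. G. Taylor, W. G. Cumberland, and J. P. Sy. A stochastic model for analysis of longitudinal AIDS data. *J. Amer. Statist. Assoc.*, 89:727–736, 1994.
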